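# Risk-Averse Price Competition among Bayesian Learners: An Exact Uniqueness Threshold, Multiplicity, and Computational Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** With linear demand and risk-neutral firms, a condition on the demand slopes alone guarantees a unique Bayesian Nash equilibrium (BNE), whatever the firms believe about each other's costs. We ask which risk attitudes preserve such a guarantee in the two learning models of Tao and Xu (2026), the nested BNE-RABL model and the predictive BNE-BPD model. We attach an amplification index to each convex risk attitude. The equilibrium is unique in every market if and only if the substitution matrix, scaled by these indices, has spectral radius at most one. Beyond this threshold there are markets with exponentially many equilibria, and computing an approximate equilibrium is PPAD-hard. The index is 1 for coherent risk measures, 3 for monotone mean-variance, and infinite for the entropic risk measure. Nesting two risk measures of index 1 can give an infinite index. In a duopoly with a common risk measure, the threshold remains exact when the cost distribution is known. Finally, multiplicity caused by nesting can persist in arbitrarily late rounds of learning.

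## 1 Introduction

In price competition with private costs, each firm observes its own cost and responds to the cost-contingent prices of its rivals. Suppose that demand is linear and firms are risk neutral. Then best responses form a contraction whenever own-price effects dominate cross-price effects (Su and Xu, 2025). This condition does not involve the cost distribution, so it covers every belief that learning may produce.

Tao and Xu (2026) study risk-averse firms that learn the cost distribution from data. In their BNE among risk-averse Bayesian learners (BNE-RABL), an inner risk measure evaluates the aleatoric uncertainty in the rivals' costs, and an outer one evaluates the epistemic uncertainty in the distribution. In their BNE based on Bayesian predictive distributions (BNE-BPD), a single risk measure is applied to the predictive distribution. Their Proposition 7.1 gives sufficient conditions for uniqueness in price competition. These multiply the cross-price effects by a factor that grows with the degree of risk aversion and with the price range.

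We ask: **which risk attitudes actually destroy uniqueness, and does it matter that the two risks are nested?**

The answer depends on one number, the Lipschitz constant $\Lambda$ of the radial derivative $X\mapsto \frac{d}{ds}\rho(sX)|_{s=1}$. Table 1 lists its values and the resulting exact condition for a symmetric duopoly with own-price slope $b$ and cross-price slope $0<d<2b$.

**Table 1.** The amplification index.

| Risk attitude | $\Lambda$ | Unique in every market |
|---|---|---|
| Coherent, e.g. conditional value-at-risk (CVaR), or two coherent measures nested | $1$ | always |
| Mean–Huber deviation | $1$ | always |
| Monotone mean-variance | $3$ | iff $3d\le 2b$ |
| Power certainty equivalent of order $\kappa$ | $1+2\kappa$ | iff $(1+2\kappa)d\le 2b$ |
| Entropic, with any parameter | $\infty$ | never |
| Epistemic CVaR over any non-coherent aleatoric measure | $\infty$ | never |

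The single-agent effect behind the index is classical. A first-order improvement of a risky return can reduce the optimal exposure to it (Fishburn and Porter, 1976). The Esscher premium, which is the radial derivative of the entropic risk measure, is not monotone (van Heerwaarden et al., 1989). In strategic settings, Asplund (2002) studies how risk aversion shifts oligopoly prices, and Weinstein (2016) shows that it enlarges rationalizable sets. Gérard et al. (2018) exhibit a competitive market with three risk-averse equilibria. None of these works gives an exact threshold for uniqueness.

PPAD-hardness is known for general Bayesian games (Rubinstein, 2018), for first-price auctions with subjective priors (Filos-Ratsikas et al., 2023), and for finite games with coherent risk measures (Gangwani and Sinha, 2026). These problems are already hard for risk-neutral players. Closer in spirit, Hajiaghayi and Mahdavi (2026) find sharp complexity thresholds for network Cournot competition, using chains of relay firms to amplify the effect of demand curvature. In our setting demand is linear, two firms suffice, and the risk-neutral game is a contraction.

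Our contributions are the following.

**(a) The amplification index.** We compute the index for several standard risk measures and for nested pairs (Propositions 3.1 and 3.2).

**(b) An exact threshold.** For any number of firms with heterogeneous risk attitudes, we give a necessary and sufficient condition for uniqueness in every market, in both models (Theorems 4.1 and 5.1). PPAD-hardness begins exactly where uniqueness ends. No differentiability of the risk measures is assumed.

**(c) The limits of learning.** The threshold is also exact for a duopoly with a common risk measure and a known distribution (Theorem 6.1). Moreover, the BNE-RABL model can keep three equilibria with non-vanishing probability, although the oracle BNE and every BNE-BPD are unique (Theorem 6.2).

Section 2 sets up the model and Section 3 introduces the index. Sections 4 and 5 treat the two sides of the threshold. Section 6 turns to learning, and Section 7 concludes.

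## 2 Preliminaries

### 2.1 Risk measures and beliefs

All losses are bounded, and $\|\cdot\|$ is the supremum norm.

**Assumption 2.1.** Every risk measure $\rho$ has the following properties. (a) It is law invariant, monotone, cash invariant and convex, with $\rho(0)=0$. (b) For each $B$, it is uniformly continuous in total variation over distributions on $[-B,B]$.

Condition (b) is the bounded-loss form of Assumption 5.1(d) of Tao and Xu (2026), which we impose on the outer risk measure as well. It holds for CVaR and for all the explicit examples below. We use two standard consequences of (a): $\rho$ is 1-Lipschitz in $\|\cdot\|$, and $\rho\ge\mathbb E$ (Föllmer and Schied, 2011, Chapter 4).

A *belief* $\pi=(\mu,(P_\zeta))$ on a state space $\Omega$ consists of a distribution $\mu$ of a parameter $\zeta$ and a kernel $P_\zeta$ on $\Omega$. A firm evaluates a loss $X:\Omega\to\mathbb R$ by
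$$R_\pi(X):=\rho^{\rm ep}_\mu\big(\rho^{\rm al}_{P_\zeta}(X)\big).$$
This functional is monotone, cash invariant and convex. The belief is *one-stage* if $P_\zeta=P$ for all $\zeta$, in which case only the inner risk measure matters. It is *finite* if $\Omega$ and the support of $\mu$ are finite.

### 2.2 Price competition and equilibrium

There are $n\ge2$ firms. Firm $i$ has cost $\theta_i$, sets price $p_i$, and incurs the loss
$$-(p_i-\theta_i)\Big(A_i-b_ip_i+\sum_{j\ne i}d_{ij}p_j\Big).$$

**Assumption 2.2.** For all $i\neq j$, $d_{ij}>0$ and $\sum_{k\ne i}d_{ik}<2b_i$.

The second inequality is the risk-neutral dominance condition. Put $\Gamma_{ij}:=d_{ij}/(2b_i)$ and $\Gamma_{ii}:=0$. Then $\Gamma$ is irreducible and its spectral radius satisfies $r(\Gamma)<1$. We write $\tau:=\Gamma_{12}\Gamma_{21}$. Assumptions 2.1 and 2.2 hold throughout.

The slopes and risk measures are fixed. A *market* specifies the remaining data:

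- intercepts $A_i>0$, and compact price intervals on which demand is nonnegative;
- cost sets $\Theta_i\subset(0,\infty)$;
- joint cost distributions $\eta(\cdot;\zeta)$, indexed by a compact set $\mathcal Z$;
- the firms' current posteriors $\mu_i$ on $\mathcal Z$.

Every market is of one of two kinds. In a *finite* market the $\Theta_i$ are finite, and all probabilities are positive and continuous in $\zeta$. In a *smooth* market the $\Theta_i$ are compact intervals, and $\eta$ has a positive density that is jointly continuous in $(\theta,\zeta)$.

The equilibrium models differ in the belief of type $\theta_i$ about $\theta_{-i}$.

- **BNE-RABL** uses $(\mu_i,\eta(\cdot\mid\theta_i;\zeta))$, with risk measures $\rho_i^{\rm ep}$ and $\rho_i^{\rm al}$.
- **BNE-BPD** uses the one-stage belief obtained by conditioning $\int\eta(\cdot;\zeta)\,d\mu_i$ on $\theta_i$, with a risk measure $\rho_i^{\rm bp}$.
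- The **oracle BNE** uses the one-stage belief $\eta(\cdot\mid\theta_i;\zeta^*)$ at the true parameter, with $\rho_i^{\rm al}$.

Given the rivals' strategies $f_j$, let $Y:=\sum_{j\neq i}d_{ij}f_j(\theta_j)$. Type $\theta_i$ chooses its margin $m=p_i-\theta_i$ to minimize
$$J(m):=b_im^2-(A_i-b_i\theta_i)m+R_\pi(-mY).\tag{2.1}$$
This function is $2b_i$-strongly convex, so the best-response map $\Psi$ is single-valued. Equilibria are the fixed points of $\Psi$.

If two $2b_i$-strongly convex functions on an interval differ by at most $\epsilon$, their minimizers differ by at most $\sqrt{\epsilon/b_i}$. Together with Assumption 2.1, this shows that $\Psi$ is continuous and has equicontinuous range. Hence all equilibria are continuous, and one exists by Schauder's theorem, as in Tao and Xu (2026, Section 5).

## 3 The amplification index

Let $G_\pi(X)$ be the subdifferential of the convex function $s\mapsto R_\pi(sX)$ at $s=1$, and let $R_\pi^\sharp(X):=\max G_\pi(X)$. We call $X$ *regular* if $G_\pi(X)$ is a singleton. For one-stage beliefs we write $\rho^\sharp$.

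**Definition 3.1 (Amplification index).** Let
$$\Lambda(\rho^{\rm ep},\rho^{\rm al}):=\sup_{\pi}\ \sup_{X\ne X'}\frac{|R^\sharp_\pi(X)-R^\sharp_\pi(X')|}{\|X-X'\|}.$$
For a single risk measure, $\Lambda(\rho)$ is the same supremum over one-stage beliefs.

We write $\Lambda_i$ for the index of firm $i$ in the model under consideration, and $\boldsymbol\Lambda:=\operatorname{diag}(\Lambda_i)$. If some $\Lambda_i$ is infinite, we set $r(\boldsymbol\Lambda\Gamma):=\infty$.

Cash invariance, convexity and monotonicity give
$$G_\pi(X+c)=G_\pi(X)+c,\qquad G_\pi(X)\subset[R_\pi(X),\sup X].\tag{3.1}$$
In particular $\Lambda\ge1$. If $\Lambda<\infty$, then $s\mapsto R_\pi^\sharp(sX)$ is continuous, so every loss is regular. Replacing $\rho(X)$ by $\rho(\gamma X)/\gamma$ leaves the index unchanged. Thus the index reflects the form of risk aversion and not its degree.

**Proposition 3.1.** The following assertions hold.

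(i) If $\rho$ is coherent, then $\Lambda(\rho)=1$.

(ii) Let $\ell(x)=x^2/2$ for $|x|\le1$ and $\ell(x)=|x|-1/2$ otherwise. The mean–Huber deviation $\rho^{\rm H}(X):=\mathbb EX+\frac14\mathbb E\,\ell(X-\mathbb EX)$ is not coherent, and $\Lambda(\rho^{\rm H})=1$.

(iii) For $\kappa>0$, let
$$\rho_\kappa(X):=\min_{z}\Big\{z+\frac{\kappa}{\kappa+1}\Big(\mathbb E\big(1+\tfrac{X-z}{\kappa}\big)_+^{\kappa+1}-1\Big)\Big\}.$$
Then $\Lambda(\rho_\kappa)=1+2\kappa$.

(iv) The entropic risk measure $\gamma^{-1}\log\mathbb Ee^{\gamma X}$ has infinite index for every $\gamma>0$.

The measures in (iii) are optimized certainty equivalents (Ben-Tal and Teboulle, 2007). The case $\kappa=1$ is monotone mean-variance (Maccheroni et al., 2009). It equals $\mathbb EX+\frac12\operatorname{Var}X$ whenever $X-\mathbb EX\ge-1$.

**Proof.** *Part (i).* Here $\rho^\sharp=\rho$.

*Part (ii).* Both $\rho^{\rm H}$ and its radial derivative have the form $\mathbb EX+\frac14\mathbb E\varphi(X-\mathbb EX)$ with a 2-Lipschitz $\varphi$, namely $\ell$ and $\min(x^2,|x|)$. Adding $H\ge0$ to $X$ changes such an expression by at least $\mathbb EH-\frac12\mathbb E|H-\mathbb EH|\ge0$. Both functionals are therefore monotone and cash invariant, hence 1-Lipschitz. They differ, so $\rho^{\rm H}$ is not coherent.

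*Part (iii).* Put $q:=(1+(X-z)/\kappa)_+$. The minimizer $z(X)$ is the unique solution of $\mathbb Eq^\kappa=1$. It is monotone and cash invariant, hence 1-Lipschitz. By the envelope theorem,
$$\rho_\kappa^\sharp(X)=\mathbb E[Xq^\kappa]=z(X)+\kappa(\mathbb Eq^{\kappa+1}-1)=(1+\kappa)\rho_\kappa(X)-\kappa z(X).$$
Thus $\Lambda\le1+2\kappa$.

For the converse, take a two-valued $X$ with $q=q_0\in(0,1)$ on an event $F$ of probability $1-p$, and $q=q_1$ elsewhere, where $(1-p)q_0^\kappa+pq_1^\kappa=1$. The derivative of $\rho_\kappa^\sharp$ in the direction $1_F$ is
$$(1+\kappa)(1-p)q_0^\kappa-\kappa\,\frac{(1-p)q_0^{\kappa-1}}{(1-p)q_0^{\kappa-1}+pq_1^{\kappa-1}}.$$
As $p\to0$ we have $pq_1^{\kappa-1}\le1/q_1\to0$. Letting $q_0\to0$ afterwards, the derivative tends to $-\kappa$. The derivative in the unit direction $1-2\cdot1_F$ then tends to $1+2\kappa$.

*Part (iv).* If $\mathbb P(F)=p$, then $\rho^\sharp(x1_F)=xpe^{\gamma x}/(1-p+pe^{\gamma x})$. At $x=\gamma^{-1}\log\frac{1-p}{p}$ its derivative is $\frac12+\frac14\log\frac{1-p}{p}$, which is unbounded. ∎

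The next result shows that nesting can create amplification which neither risk measure has by itself.

**Proposition 3.2.** The following assertions hold.

(i) If $\rho^{\rm al}$ is coherent, then $\Lambda(\rho^{\rm ep},\rho^{\rm al})=\Lambda(\rho^{\rm ep})$.

(ii) $\Lambda(\mathbb E,\rho^{\rm al})=\Lambda(\rho^{\rm al})$.

(iii) If $\rho^{\rm ep}\ne\mathbb E$ is coherent and $\rho^{\rm al}$ is not coherent, then $\Lambda(\rho^{\rm ep},\rho^{\rm al})=\infty$.

**Proof.** *Part (i).* We have $R_\pi^\sharp(X)=(\rho^{\rm ep})^\sharp_\mu(\rho^{\rm al}_{P_\zeta}(X))$, and the inner map is 1-Lipschitz. Taking $P_\zeta=\delta_\zeta$ gives equality.

*Part (ii).* By dominated convergence, $R^\sharp_\pi(X)=\mathbb E_\mu[(\rho^{\rm al})^\sharp_{P_\zeta}(X)]$. One-stage beliefs give equality.

*Part (iii).* If $(\rho^{\rm al})^\sharp=\rho^{\rm al}$ everywhere, then $\rho^{\rm al}(sW)/s$ is constant in $s>0$, so $\rho^{\rm al}$ is coherent. Hence, by (3.1), some $W$ has $\rho^{\rm al}(W)=0$ and $a:=(\rho^{\rm al})^\sharp(W)>0$.

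Next, some event $F$ has $\rho^{\rm ep}(1_F)+\rho^{\rm ep}(-1_F)>0$. Otherwise $\rho^{\rm ep}\ge\mathbb E$ would force $\rho^{\rm ep}(\pm1_F)=\pm\mathbb P(F)$ for all $F$, and sublinearity would give $\rho^{\rm ep}=\mathbb E$.

Let $X_u$ equal $u+W$ when $\zeta\in F$, and $0$ otherwise. Then $R_\pi(sX_u)=\rho^{\rm ep}\big((su+\rho^{\rm al}(sW))1_F\big)$. For $u>0$ this gives
$$R_\pi^\sharp(X_u)-R_\pi^\sharp(X_{-u})=(a+u)\rho^{\rm ep}(1_F)+(a-u)\rho^{\rm ep}(-1_F).$$
The right-hand side has a positive limit as $u\downarrow0$, while $\|X_u-X_{-u}\|=2u$. ∎

Our constructions use the index only through the following lemma.

**Lemma 3.1.** The supremum in Definition 3.1 may be restricted to finite beliefs. If $0<\nu<(\Lambda-1)/2$, there are a finite belief $\pi$, a loss $X$, an event $F$ and $\delta>0$ such that $X$ and $X+\delta1_F$ are regular and
$$R^\sharp_\pi(X+\delta1_F)-R^\sharp_\pi(X)<-\nu\delta.$$
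For $\Lambda(\rho)$, the beliefs can be taken one-stage.

**Proof.** As $s\downarrow1$ we have $R^\sharp_\pi(sX)\to R^\sharp_\pi(X)$, and $sX$ is regular for all but countably many $s$. So a pair witnessing a strict lower bound on $\Lambda$ may be assumed regular.

Round both losses to a fine grid and take the pairs of values as states. Then round the vectors $P_\zeta$ to a fine grid of the simplex. By Assumption 2.1, the two functions $s\mapsto R_\pi(sX)$ and $s\mapsto R_\pi(sX')$ change arbitrarily little, uniformly on $[0,2]$. By convexity and regularity, so do their right derivatives at $1$. This proves the first claim.

Now take a finite belief with $R_\pi^\sharp(X')-R_\pi^\sharp(X)<-(1+2\nu)\Delta$, where $\Delta=\|X'-X\|$. Then $H:=X'-X+\Delta$ takes values in $[0,2\Delta]$, and $R_\pi^\sharp(X+H)-R_\pi^\sharp(X)<-2\nu\Delta$. Using level sets, write $H=\sum_l\delta_l1_{F_l}$ with $\delta_l>0$ and $\sum_l\delta_l\le2\Delta$. Add these terms one at a time. Some step has slope below $-\nu$, and a final rescaling makes both of its endpoints regular. ∎

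## 4 Uniqueness up to the threshold

We first bound the sensitivity of a best response. The strict inequality is needed at the threshold itself.

**Lemma 4.1.** Let $\Lambda_i<\infty$. For a fixed type, let $m_0$ and $m_1$ minimize (2.1) against $Y_0$ and $Y_1$, and put $\Delta:=\|Y_1-Y_0\|$. Then
$$2b_i|m_1-m_0|\le\Lambda_i\Delta.$$
The inequality is strict if $\Lambda_i>1$ and $\Delta>0$.

**Proof.** We drop the index $i$, and we may assume $m_0<m_1$. Let $Y_\lambda:=Y_0+\lambda(Y_1-Y_0)$ and $\phi_\lambda(m):=R_\pi(-mY_\lambda)$, and let $J_\lambda$ be the corresponding objective. For $m\ne0$ we have $\phi_\lambda'(m)=R^\sharp_\pi(-mY_\lambda)/m$, which is $\Lambda\Delta$-Lipschitz in $\lambda$. For nonzero $m\in(m_0,m_1)$, optimality and strong convexity give
$$J_0'(m)\ge2b(m-m_0),\qquad -J_1'(m)\ge2b(m_1-m).\tag{4.1}$$
Adding these yields $2b(m_1-m_0)\le\phi_0'(m)-\phi_1'(m)\le\Lambda\Delta$.

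Suppose that equality holds. Then (4.1) holds with equality, so $\phi_0'$ equals a constant $a$ on an open interval $I\subset(m_0,m_1)\setminus\{0\}$. The Lipschitz bound is attained between $\lambda=0$ and $\lambda=1$, so $\phi_\lambda'=a-\Lambda\Delta\lambda$ on $I$. Hence $\phi_\lambda(m)=(a-\Lambda\Delta\lambda)m+\psi(\lambda)$ on $I$, where $\psi$ is convex. For $m\in I$ and $0<u/m<1$ we obtain
$$R_\pi\big(-mY_0-u(Y_1-Y_0)\big)=am-\Lambda\Delta u+\psi(u/m).$$
The left-hand side is convex in $(m,u)$. Wherever $\psi$ is twice differentiable, the Hessian of the right-hand side has determinant $-\psi'(u/m)^2/m^4$. Thus $\psi'=0$ almost everywhere, and $\psi$ is constant. The left-hand side is $\Delta$-Lipschitz in $u$, so $\Lambda=1$. ∎

**Theorem 4.1.** In each of the three models, if $r(\boldsymbol\Lambda\Gamma)\le1$, then every market has exactly one equilibrium. If $r(\boldsymbol\Lambda\Gamma)<1$, then $\Psi$ is a contraction with modulus $r(\boldsymbol\Lambda\Gamma)$ in a weighted supremum norm.

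**Proof.** For strategy profiles $f$ and $f'$, put $\delta_i:=\|f_i-f_i'\|$. Lemma 4.1 gives
$$\|\Psi_i(f)-\Psi_i(f')\|\le(\boldsymbol\Lambda\Gamma\delta)_i.$$
Weighting by the right Perron vector of $\boldsymbol\Lambda\Gamma$ proves the contraction claim, and hence uniqueness when $r(\boldsymbol\Lambda\Gamma)<1$.

Let $r(\boldsymbol\Lambda\Gamma)=1$, and suppose that $f\ne f'$ are equilibria. Then $\delta\le\boldsymbol\Lambda\Gamma\delta$. Multiplying by the positive left Perron vector shows that equality holds in every row, so all $\delta_i$ are positive. Since $r(\Gamma)<1$, some $\Lambda_i$ exceeds $1$. Equilibria are continuous, so $\delta_i$ is attained at some type. At that type $\Delta>0$, and the strict inequality in Lemma 4.1 gives $\delta_i<(\boldsymbol\Lambda\Gamma\delta)_i$. This is a contradiction. ∎

In particular, if all risk measures are coherent, the risk-neutral condition suffices and the contraction modulus is $r(\Gamma)$. For CVaR, this removes both the density bound and the factor of order $1/(1-\beta)$ from Proposition 7.1(iii) of Tao and Xu (2026), where $\beta$ is the confidence level.

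## 5 Multiplicity and hardness beyond the threshold

### 5.1 Markets as networks of types

We work with large margins, which make the curvature that risk aversion adds to a firm's own problem negligible. For a large integer $M$, put $h:=M^{-2}$ and
$$A_i:=\Big(2b_i-\sum_{j\neq i}d_{ij}\Big)(1+M)-b_i,\qquad p_i=1+M-\frac{y_i}{M},\qquad\theta_i=1-\frac{2c}{M}.$$
The action is now a *discount* $y_i\in[-B,B]$, and the type is $c$. For bounded $y$ and $c$ and large $M$, all intercepts, costs, margins and demands are positive.

From now on $Y:=\sum_{j\neq i}d_{ij}y_j$. Substituting into the loss shows that, up to a constant, the objective of type $c$ is
$$hb_i\,y_i(y_i-2c)+R_\pi(sY),\qquad s=1-h(y_i-2c).\tag{5.1}$$
Write $[\cdot]$ for the projection onto $[-B,B]$. The minimizer satisfies
$$y_i=[\,c+g/(2b_i)\,]\quad\text{for some }g\in\partial_sR_\pi(sY).\tag{5.2}$$

As in Morris (1997), we view types as the nodes of a network.

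**Definition 5.1.** A *network* has a finite set $V_i$ of nodes for each firm, with disjoint union $V$. Each $v\in V_i$ has a constant $c_v$ and a finite belief $\pi_v$ on $\prod_{j\ne i}V_j$. Outside the BNE-RABL model, these beliefs are one-stage. For $y\in[-B,B]^V$, let $Y(w):=\sum_{j\ne i}d_{ij}y_{w_j}$ and
$$T_v(y):=\{[\,c_v+g/(2b_i)\,]:g\in G_{\pi_v}(Y)\}.$$
Each firm has one *idle* node, with $c_v=3B$. A non-idle node $v$ *reads* the nodes that have positive probability under $\pi_v$.

For $\epsilon\le B$, an *$\epsilon$-realization* is a finite market with $h\le\epsilon$ and one type for each node, such that

- the type of $v$ is within $\epsilon$ of $c_v$;
- for non-idle $v\in V_i$, its risk functional is within $\epsilon$ of $R_{\pi_v}$ on all losses bounded by $4b_iB$.

Since $|g|\le\|Y\|<2b_iB$, idle nodes always choose $B$. A *relay* is a node of firm $i$ that is certain that firm $j$ is at a node $u$ and that all other rivals are idle. Its value is $[c'+\Gamma_{ij}y_u]$, where we may choose $c'$ freely. A relay of an idle node is a *constant node*.

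We count equilibria with the fixed point index (Granas and Dugundji, 2003, §12). It is defined for a compact self-map of a closed convex set, on any relatively open subset with no fixed point on its boundary. It is additive, homotopy invariant and commutative. It equals $1$ on the whole set, and it vanishes on sets without fixed points.

**Lemma 5.1.** The following assertions hold.

(i) Let $\Psi^k$ be the best-response maps of $\epsilon_k$-realizations of networks that share the node $v$, with $\epsilon_k\to0$. If $y^k\to y$ on the nodes read by $v$, then every limit point of $\Psi_v^k(y^k)$ lies in $T_v(y)$.

(ii) In a realization, let $U\subset V$. For $u\in U$, let $I_u$ be $[-B,\alpha_u)$ or $(\alpha_u,B]$, with $|\alpha_u|<B$. Suppose that $\Psi_u(y)\in I_u$ whenever $y_u=\alpha_u$ and $y_v=\Psi_v(y)$ for all $v\notin U$. Then $\Psi$ has index $1$ on $O:=\{y:y_u\in I_u\text{ for all }u\in U\}$.

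**Proof.** *Part (i).* The convex functions of $s$ in (5.2) converge uniformly on $[0,2]$ to $R_{\pi_v}(sY)$, and the points $s$ tend to $1$. Passing to the limit in the subgradient inequality shows that every limit of the subgradients lies in $G_{\pi_v}(Y)$.

*Part (ii).* For each $u\in U$, deform $\Psi_u$ linearly to the constant $\pm B$ that belongs to $I_u$. By hypothesis, no fixed point meets the boundary of $O$ during this homotopy. At its end, all fixed points lie in $O$. ∎

### 5.2 Amplifiers and logic gates

A *gadget* is an acyclic part of a network with one or two input nodes and one output node, all belonging to firm 1. Its non-input nodes read only nodes of the gadget and idle nodes. It *sends* a set of input values to $z$ if the output equals $z$ whenever the inputs lie in that set and $y_v\in T_v(y)$ at all other nodes.

A relay shrinks every signal. The next lemma shows that beyond the threshold a signal can instead be inverted and amplified by any factor.

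**Lemma 5.2.** Let $r(\boldsymbol\Lambda\Gamma)>1$. For every $K>0$ there are $\delta>0$ and $\sigma\ge K\delta$ such that, for all large $B$, some gadget sends $-B$ to $-B+\sigma$ and sends $-B+\delta$ to $-B$. All nodes of a given firm use the same first-stage distribution.

**Proof.** Write the input as $-B+z$. It will be read only by relays. We split the value of each node into its *base value* at $z=0$ and its *signal*, a function of $z$ that vanishes at $0$. Copying a node with a different constant gives the same signal at any base value.

We choose $B$ last, so large that no projection is active at an internal node, and we give the output the base value $-B+\sigma$. It therefore suffices to produce a signal of firm 1 that is at most $-K\delta$ at $z=\delta$, with all losses regular at $z=0$ and $z=\delta$.

*Case 1: some $\Lambda_i$ is infinite.* At most two relays give a signal $az$ of a firm $j\ne i$, where $a>0$ depends only on $\Gamma$. Take $\pi,X,F$ from Lemma 3.1 for a large $\nu$, and call the step size there $\delta_0$.

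Create a node of firm $i$ with belief $\pi$. In each state of $F$, firm $j$ is at a node with signal $az$. In each other state it is at a constant node. All other rivals are idle. Choose the base values so that $Y=X+d_{ij}az1_F$.

At $z=\delta:=\delta_0/(d_{ij}a)$, the signal of this node is below $-\nu\Gamma_{ij}a\delta$. If $i\ne1$, relay it to firm 1. Since $\nu$ is arbitrary, the claim follows.

*Case 2: all $\Lambda_i$ are finite.* All losses are then regular. With $\pi_i,X_i,F_i$ from Lemma 3.1, the function $g_i(x):=R^\sharp_{\pi_i}(X_i+x1_{F_i})$ is Lipschitz. So it has a derivative below $-\nu$ at some point, which we move to $0$ by shifting $X_i$. If $\Lambda_i=1$, take $F_i=\emptyset$ instead. Put $\nu_i:=-g_i'(0)$. By continuity of the spectral radius, we can arrange that
$$H:=\operatorname{diag}(1+2\nu_i)\,\Gamma\quad\text{satisfies}\quad r(H)>1.$$

We build layers in which each firm $j$ has two signals, $x_j^+$ and $x_j^-$. In layer $0$, $x_2^+=\Gamma_{21}z$ and all other signals vanish. Given a layer, put $S_i^\pm:=\sum_jd_{ij}x_j^\pm$.

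In the next layer, a $\pm$ node of firm $i$ has belief $\pi_i$. In state $\omega$, every rival $j$ is at a node of the previous layer with base value $X_i(\omega)/\sum_kd_{ik}$. That node carries the signal $x_j^\mp$ if $\omega\in F_i$, and $x_j^\pm$ otherwise. Thus $Y=X_i+S_i^\pm+(S_i^\mp-S_i^\pm)1_{F_i}$. By (3.1), the new signals are
$$\frac{S_i^\pm+g_i(S_i^\mp-S_i^\pm)-g_i(0)}{2b_i}.$$

Let $a^\pm$ be the vectors of derivatives of the signals at $z=0$. By the chain rule, each layer multiplies $a^++a^-$ by $\Gamma$ and multiplies $a^+-a^-$ by $H$. After $k$ layers,
$$a_1^-=\tfrac12\Gamma_{21}\big((\Gamma^k)_{12}-(H^k)_{12}\big).$$
This is unbounded below, because $r(\Gamma)<1$ and $H$ is irreducible with $r(H)>1$. Fix $k$ with $a_1^-<-K$, and take $\delta$ small.

In both cases, the nodes of each firm use at most one belief from Lemma 3.1. Their other beliefs are one-stage and can be written with any first-stage distribution. ∎

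Fix $K=5/\tau^2$ and a large integer $B\ge\sigma$. We measure values on the scale $x=(y+B)/\sigma\ge0$. A value is *low* if $x\le1/5$ and *high* if $x\ge4/5$.

**Lemma 5.3.** Let $r(\boldsymbol\Lambda\Gamma)>1$. The following gadgets exist.

(i) COPY sends low inputs to $0$ and high inputs to $1$.

(ii) There are two COPY gadgets such that the first sends all $x\ge2/5$ to $1$ and the second sends all $x\le3/5$ to $0$.

(iii) NOR sends a pair of low inputs to $1$, and any pair with a high input to $0$.

Moreover, there is $0<\epsilon\le\sigma/20$ with the following property. In any $\epsilon$-realization of a network containing one of these gadgets, suppose that $|y_v-\Psi_v(y)|\le\epsilon$ at its internal nodes and at the idle nodes. Then, whenever an output is prescribed above, the best response of the output node is within $1/20$ of it on the $x$-scale.

**Proof.** For $0\le\alpha\le3/5$, let $\bar y:=-B+\sigma\alpha+\delta/\tau$. Pass an input $y$ through the two relays
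$$y'=[B+\Gamma_{21}(y-\bar y)],\qquad y''=[-B+\delta+\Gamma_{12}(y'-B)].$$
Then $y''=-B$ if $y\le-B+\sigma\alpha$, and $y''=-B+\delta$ if $y\ge\bar y$. Feed $y''$ into the gadget of Lemma 5.2. Since $\delta/\tau\le\sigma\tau/5$, the resulting gadget $\mathrm{Inv}_\alpha$ sends $x\le\alpha$ to $1$ and $x\ge\alpha+\tau/5$ to $0$.

The gadgets $\mathrm{Inv}_{2/5}\circ\mathrm{Inv}_{1/5}$ and $\mathrm{Inv}_{2/5}\circ\mathrm{Inv}_{3/5}$ prove (i) and (ii).

For (iii), take a node of firm 2 whose one-stage belief gives probability $1/2$ to each input node, with all other rivals idle. Relay it to firm 1. By (3.1) and $\rho\ge\mathbb E$, suitable constants place the result between $\tau(x_1+x_2)/2$ and $\tau\max(x_1,x_2)$. It is at most $\tau/5$ for two low inputs, and at least $2\tau/5$ if one input is high. Now apply $\mathrm{Inv}_{\tau/5}$.

If the last assertion failed along a sequence $\epsilon_k\to0$, the values on the gadget and the best response of its output would converge along a subsequence. The input sets are closed, so by Lemma 5.1(i) the limit would contradict (i)–(iii). ∎

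### 5.3 Sharpness of the threshold

We reduce from the problem PURE-CIRCUIT. An instance has variables and NOR and PURIFY gates, and each variable is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete (Deligkas et al., 2024, Theorem 2.1).

**Theorem 5.1.** Consider the BNE-RABL or the BNE-BPD model, and let $r(\boldsymbol\Lambda\Gamma)>1$. The following assertions hold.

(i) For every $N$, some finite market with $O(N)$ types has at least $2^N$ equilibria. Some smooth market also has at least $2^N$ equilibria.

(ii) Suppose that the slopes are rational. There is a constant $\epsilon_0>0$ such that it is PPAD-hard to find, in a finite market with rational data, a strategy profile at which every type's objective is within $\epsilon_0$ of its minimum.

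In the BNE-RABL model, both assertions hold even if all firms have the same posterior.

**Proof.** Take $\epsilon$ from Lemma 5.3, and let $L$ be a large constant. A *chain* consists of $L$ COPY gadgets in series.

For (i), the network consists of $N$ chains, each closed into a loop. For (ii), implement each NOR gate by Lemma 5.3(iii) and each PURIFY gate by the two gadgets of Lemma 5.3(ii). Follow each gate output by a chain, whose last node represents the variable.

*Realization.* Perturb the constants $c_v$ to distinct rationals, and fix a large $M$. Replace the finitely many probabilities used in the gadgets by nearby rationals. It remains to produce the beliefs from a parametric family. Let $\xi$ be a small rational constant divided by $|V|$, and let $\mathcal U$ be the uniform distribution on type profiles.

In the BNE-BPD model, take $\mathcal Z=\{1,\dots,n\}$ and
$$\eta(\cdot;i):=\frac{1-\xi}{|V_i|}\sum_{v\in V_i}\delta_v\otimes\pi_v+\xi\,\mathcal U.$$
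Let $\mu_i$ give mass $1-\xi$ to $i$ and spread the rest evenly. The predictive belief of each $v\in V_i$ is then within $O(\xi|V|)$ of $\pi_v$ in total variation. By Assumption 2.1(b), this is an $\epsilon$-realization.

In the BNE-RABL model, write $\pi_v=(\bar\mu_i,(P_{v,\zeta_i}))$ for $v\in V_i$. Let $U_l$ be the set of output nodes of the $l$-th gadgets of the chains. Every cycle of the reading graph meets $U_l$, so deleting the arcs that leave $U_l$ makes the graph acyclic. Let $k_l(v)$ be the length of the longest remaining path from $v$.

The parameter is $\zeta=(\zeta_1,\dots,\zeta_n,l)$. The common posterior is the product of the $\bar\mu_i$ and the uniform distribution on $\{1,\dots,L\}$. Set
$$\eta(\cdot;\zeta)\ \propto\ \xi^{|V|}\mathcal U+\sum_i\ \sum_{v\in V_i:\ k_l(v)\ge1}\xi^{k_l(v)}\,\delta_v\otimes P_{v,\zeta_i}.$$
Consider a non-idle node $v\notin U_l$. Apart from its own term, only the uniform term and the terms of nodes that read $v$ give it mass. All of these carry higher powers of $\xi$. Hence $\eta(\cdot\mid v;\zeta)$ is within $(|V|+1)\xi$ of $P_{v,\zeta_i}$.

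Each node lies in $U_l$ with posterior probability at most $1/L$. Applying Assumption 2.1(b) to both risk measures, we obtain an $\epsilon$-realization once $L$ is large and $\xi|V|$ is small.

*Part (i).* Pick one COPY output $u$ in each loop, and let $I_u$ be either $\{x<1/5\}$ or $\{x>4/5\}$. Applying Lemma 5.3 around the loop verifies the hypothesis of Lemma 5.1(ii). We obtain $2^N$ disjoint open sets of index $1$, each of which contains an equilibrium. Lemma A.1 provides the smooth market.

*Part (ii).* The numbers $B,\sigma,\epsilon,L,M$ do not depend on the circuit, so the market is constructed in polynomial time. The objective (5.1) is $2b_ih$-strongly convex. With $\epsilon_0:=h\epsilon^2\min_ib_i$, every profile as in (ii) therefore satisfies $|y_v-\Psi_v(y)|\le\epsilon$ for all $v$. By Lemma 5.3, every prescribed gadget output is then correct to within $1/10$ on the $x$-scale.

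Fix two rational discounts whose $x$-values lie in $(1/10,1/5)$ and $(4/5,9/10)$. Decode a variable as $0$ below the first, as $1$ above the second, and as $\bot$ otherwise. This assignment satisfies every gate. ∎

Geometric weights of the kind used above are familiar from Rubinstein (1989) and Lipman (2003). The random cut $U_l$ works because BNE-RABL firms do not reweight the posterior by their own type (Tao and Xu, 2026, Remark 3.1).

Combining the two theorems with Section 3 separates the two models.

**Corollary 5.1.** Let every firm have $\rho^{\rm ep}=\mathrm{CVaR}_\beta$ with $\beta\in(0,1)$, and $\rho^{\rm al}=\rho^{\rm bp}=\rho^{\rm H}$. Then the BNE-BPD model is a contraction in every market. The BNE-RABL model satisfies the conclusions of Theorem 5.1, however small the $d_{ij}$ are. If the two nested risk measures are interchanged, the BNE-RABL model is also a contraction in every market.

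## 6 Multiplicity under Bayesian learning

### 6.1 The oracle BNE

The markets in Theorem 5.1 use uncertainty about the cost distribution. We now show that, in a duopoly, multiplicity does not need it.

**Theorem 6.1.** Let $n=2$, and let both firms use the risk measure $\rho$. The oracle BNE is unique in every market if and only if $\Lambda(\rho)\sqrt\tau\le1$. Otherwise uniqueness fails in both a finite and a smooth market.

**Proof.** Since $r(\Gamma)=\sqrt\tau$, sufficiency follows from Theorem 4.1. Assume $\Lambda(\rho)\sqrt\tau>1$.

We use networks given by a finite bipartite graph with positive edge weights. Some nodes are *active*, and they believe in their neighbors in proportion to the weights. The others are constant nodes. To realize such a network by a single joint distribution, join each constant node to the rival's idle node by an edge of very large weight. Then add a very small weight to every pair and normalize. This gives an $\epsilon$-realization for any $\epsilon$. By Lemma A.1, it suffices to find two disjoint open sets of nonzero index.

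*Case 1: $\Lambda(\rho)=\infty$.* Take $P,X,F,\delta$ from Lemma 3.1 with $(1+\nu)\tau>1$. Use a star whose active center $u$ belongs to firm 1. Each state $\omega$ of positive probability is a leaf, with edge weight $P(\omega)$. The leaves in $F$ are constant. The other leaves are active, and so they are relays of $u$.

Put $a:=d_{12}\Gamma_{21}$, and choose the constants so that the center faces $Y=X+ay_u1_{F^c}$. By (3.1), its response at $y_u=0$ exceeds its response at $y_u=-\delta/a$ by more than
$$\frac{(1+\nu)\delta}{2b_1}=(1+\nu)\tau\,\frac\delta a>\frac\delta a,$$
provided that $B$ is large. Choose $c_u$ so that the first response is above $0$ and the second is below $-\delta/a$. For small $\epsilon$, Lemma 5.1 gives index $1$ on both $\{y_u>0\}$ and $\{y_u<-\delta/a\}$.

*Case 2: $\Lambda(\rho)<\infty$.* By Lemma 3.1 and Rademacher's theorem, there are a finite $\Omega$, a positive distribution $P$ and a point $X\in\mathbb R^\Omega$ at which $\rho_P^\sharp$ is differentiable, with a gradient $w$ such that $\sqrt\tau\sum_\omega|w_\omega|>1$.

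Consider the infinite graph whose nodes are the $z\in\mathbb Z^\Omega$ with coordinate sum $0$ (firm 1) or $1$ (firm 2). Join each node $z$ of firm 1 to $z+e_\omega$ with weight $P(\omega)$. Assign the base values
$$y^0_z=-\langle z,X\rangle/d_{21}\ \text{ for firm 1},\qquad y^0_z=\langle z,X\rangle/d_{12}\ \text{ for firm 2}.$$
At $y^0$, every node faces the loss $X$ plus a constant, under the belief $P$. Choose the constants $c_z$ so that $y^0$ is a fixed point of the unprojected responses.

The Jacobian at $y^0$ has entries $\Gamma_{12}w_\omega$ and $\Gamma_{21}w_\omega$ in the two directions of an edge labelled $\omega$. A diagonal similarity turns it into the symmetric matrix $Q$ with entries $\sqrt\tau\,w_\omega$.

Let $\chi(z):=\prod_\omega(\operatorname{sgn}w_\omega)^{z_\omega}$, with $\operatorname{sgn}0:=1$. Then $\chi(z)\chi(z+e_\omega)w_\omega=|w_\omega|$. Restrict $\chi$ and $Q$ to a large box. The proportion of boundary nodes tends to zero as the box grows, so
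$$\frac{\chi^\top Q\chi}{\chi^\top\chi}\longrightarrow\sqrt\tau\sum_\omega|w_\omega|>1.$$
Thus $I-Q$ is not positive semidefinite on some box. It therefore has a negative principal minor $\det(I-Q_S)$, for a finite set $S$ of nodes.

Make the nodes of $S$ active, and make their other neighbors constant at their base values. Discard the rest and take $B$ large. With the idle coordinates fixed at $B$, the map $T$ is continuous. It is differentiable at its fixed point $y^0$, with
$$\det(I-DT(y^0))=\det(I-Q_S)<0.$$
So $T$ has index $-1$ on a small ball around $y^0$. By Lemma 5.1(i), $\Psi\to T$ uniformly as $\epsilon\to0$. Hence $\Psi$ has index $-1$ on the ball, and index $2$ on the complement of its closure. ∎

### 6.2 Persistent multiplicity of the BNE-RABL

Suppose now that the oracle game is on the uniqueness side of the threshold, while the nested index is infinite. Epistemic uncertainty vanishes as data accumulate, so one might expect the BNE-RABL to become unique. This can fail.

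Let $\mu^t$ be the posterior after $t-1$ independent cost profiles drawn from $\eta(\cdot;\zeta^*)$.

**Theorem 6.2.** Let $n=2$ and $3\sqrt\tau\le1$. Let both firms use monotone mean-variance as $\rho^{\rm al}$ and $\rho^{\rm bp}$, and let $\rho^{\rm ep}=\mathrm{CVaR}_\beta$ with $\beta\in(1/2,1)$. There is a finite market with a scalar parameter, a common uniform prior and an interior true parameter in which the following hold.

(i) The oracle BNE is unique, and the BNE-BPD is unique in every round.

(ii) $\displaystyle\liminf_{t\to\infty}\ \operatorname{Prob}(\text{round }t\text{ has at least three BNE-RABL})\ge2\beta-1.$

**Proof.** *Part (i).* This holds in every market, by Proposition 3.1(iii) and Theorem 4.1.

*Part (ii).* Firm 1 has one type, and firm 2 has types $\omega\in\{0,1,2,3\}$. Put $X(\omega):=\omega/3$. Define the distribution $P_\zeta$ of $\omega$ by
$$\mathbb E_\zeta X=\tfrac12-\zeta,\qquad\operatorname{Var}_\zeta X=\tfrac5{36}+2\zeta,\qquad P_\zeta(0)\big(\tfrac12+\zeta\big)=\tfrac18-\zeta.\tag{6.1}$$
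The remaining three probabilities solve a Vandermonde system, and $P_0$ is uniform. So $P_\zeta$ is positive and smooth on a small interval $\mathcal Z$ around $\zeta^*:=0$.

We use the coordinates of Section 5.1, with $B$ large and $h<a:=d_{12}\Gamma_{21}$. The discounts of firm 2 are restricted to $[0,B]$. Firm 1 has type $c:=g_0/(2b_1)$, where $g_0:=\frac12+\frac5{36}$. Firm 2 has types
$$c_0:=-1-2c\Gamma_{21},\qquad c_\omega:=X(\omega)/d_{12}-2c\Gamma_{21}\quad(\omega\ge1).$$
Firm 2 faces no uncertainty. Its best response is exactly the projection of $c_\omega+\Gamma_{21}y_1$ onto $[0,B]$. Hence equilibria correspond to the fixed points of a continuous self-map $\Phi$ of $[-B,B]$, namely the best response of firm 1 to that of firm 2.

For small $u:=y_1-2c$, firm 1 faces $Y=X+au1_{\{\omega\ne0\}}$. For $s$ near $1$, the aleatoric risk of $sY$ is
$$W(s,u,\zeta)=s\,\mathbb E_\zeta Y+\tfrac{s^2}{2}\operatorname{Var}_\zeta Y.$$
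By (6.1), $W(1,0,\zeta)$ does not depend on $\zeta$. At $(s,u)=(1,0)$,
$$\partial_sW=g_0+\zeta,\qquad\partial_uW=a\big(1-P_\zeta(0)(1-\mathbb E_\zeta X)\big)=a\big(\tfrac78+\zeta\big).$$
Therefore, at $s=1-hu$ and uniformly in $\zeta$,
$$W=C(u)+(a-h)u\zeta+O(u^2),\qquad\partial_sW=g_0+\zeta+O(u),\tag{6.2}$$
where $C(u)$ does not depend on $\zeta$.

By (5.1) and Danskin's theorem, the subgradients of the objective of firm 1 at $y_1$ are
$$h\big(2b_1u+g_0-\mathbb E_{\tilde\mu}[\partial_sW]\big),$$
where $\tilde\mu$ maximizes $\mathbb E_{\tilde\mu}W$ over distributions with $d\tilde\mu/d\mu^t\le1/(1-\beta)$. By (6.2), these subgradients tend to $-h\,\mathrm{CVaR}_\beta(\zeta)$ as $u\downarrow0$, and to $h\,\mathrm{CVaR}_\beta(-\zeta)$ as $u\uparrow0$. Both values are computed under $\mu^t$.

Suppose that
$$1-\beta<\mu^t(\zeta>0)<\beta.\tag{6.3}$$
Then both CVaR values are positive. Hence $\Phi(y_1)<y_1$ just below $2c$, and $\Phi(y_1)>y_1$ just above $2c$. The intermediate value theorem gives three fixed points.

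It remains to find the probability of (6.3). The family is smooth and has positive Fisher information $\mathcal I$ at $0$, and the sample mean of $X$ gives uniformly consistent tests. So the Bernstein–von Mises theorem applies (van der Vaart, 1998, Theorem 10.1). It shows that the total variation distance between the posterior of $\sqrt{(t-1)\mathcal I}\,\zeta$ and $\mathcal N(Z_t,1)$ tends to zero in probability, where $Z_t\Rightarrow\mathcal N(0,1)$. Thus $\mu^t(\zeta>0)$ is asymptotically uniform on $[0,1]$, and the probability of (6.3) tends to $2\beta-1$. ∎

For $\beta=0.95$, the limiting lower bound is $0.9$. This is consistent with the results of Tao and Xu (2026), whose dominance condition (Assumption 5.2) cannot hold in these rounds.

## 7 Concluding Remarks

For linear price competition among risk-averse Bayesian learners, the condition $r(\boldsymbol\Lambda\Gamma)\le1$ is necessary and sufficient for uniqueness in every market. Below the threshold, best responses converge geometrically. Above it, the equilibrium problem is PPAD-hard. Extreme CVaR aversion causes no amplification, whereas any entropic aversion, or the nesting of two risk measures of index one, can cause unbounded amplification.

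The threshold concerns guarantees that hold across all markets. Our counterexamples have large margins, and those of Theorems 5.1 and 6.1 have strongly dependent costs. Conditions for a particular market, such as Proposition 7.1(ii) of Tao and Xu (2026), therefore remain useful beyond the threshold. The example in Theorem 6.2 is tuned to its true parameter, and we make no claim about generic parameters.

We have not determined the exact oracle threshold for three or more firms, or for two firms with different risk measures. Whether the oracle problem is itself PPAD-hard also remains open.

## Appendix A Auxiliary results

**Lemma A.1.** Suppose that the best-response map $\Psi$ of a finite market with finite $\mathcal Z$ has nonzero index on each of $N$ disjoint open sets. Then some smooth market with the same intercepts, price intervals and posteriors has at least $N$ equilibria.

**Proof.** Let $\theta_v$, $v\in V_i$, be the cost levels of firm $i$. Take disjoint closed neighborhoods $D_v$ of them inside a compact interval $\Theta_i\subset(0,\infty)$. Let $q_v^k$ be continuous densities on $\Theta_i$ that vanish exactly on the sets $D_{v'}$ with $v'\in V_i\setminus\{v\}$, and that converge weakly to the point mass at $\theta_v$. The joint density
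$$p^k(\theta;\zeta):=\sum_w\eta(w;\zeta)\prod_jq^k_{w_j}(\theta_j)$$
is positive and continuous. Every type in $D_v$ holds the belief of $v$, with each rival node $w_j$ replaced by the density $q^k_{w_j}$.

Let $\Psi^k$ be the best-response map of this smooth market. Let $\Pi$ evaluate a strategy profile at the points $\theta_v$. Let $\mathcal E$ be piecewise linear interpolation, extended by constants, so that $\Pi\mathcal E$ is the identity. Consider the compact homotopy
$$\lambda\Psi^k+(1-\lambda)\mathcal E\Psi\Pi,\qquad\lambda\in[0,1].$$

Two types in $D_v$ have the same belief, so their objectives, as functions of the price, differ by $O(|\theta-\theta'|)$. By the estimate on minimizers in Section 2.2, every fixed point $f$ of the homotopy satisfies
$$|f_i(\theta)-f_i(\theta_v)|\le C|\theta-\theta_v|^{1/2}\quad\text{on }D_v,$$
where $C$ is independent of $k$ and $\lambda$. The densities $q_v^k$ concentrate at $\theta_v$. So Assumption 2.1 and the same estimate give $\|\Pi\Psi^kf-\Psi\Pi f\|\to0$, uniformly over these fixed points. It follows that
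$$\Pi f-\Psi\Pi f=\lambda(\Pi\Psi^kf-\Psi\Pi f)\longrightarrow0.$$

Let $O$ be one of the open sets. Its boundary is compact and contains no fixed point of $\Psi$. Hence, for large $k$, no fixed point of the homotopy has $\Pi f\in\partial O$. Homotopy invariance and commutativity yield
$$\operatorname{ind}(\Psi^k,\Pi^{-1}O)=\operatorname{ind}(\mathcal E\Psi\Pi,\Pi^{-1}O)=\operatorname{ind}(\Psi,O)\ne0.$$
The $N$ sets $\Pi^{-1}O$ are disjoint, and each contains an equilibrium. ∎
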